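\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsfonts,amssymb,amsmath,enumitem,natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Omedbias}{\mathrm{O}\mbox{-}\mathrm{Med}\mbox{-}\mathrm{bias}}
\newcommand{\RHull}{\mathrm{Rect}\mbox{-}\mathrm{Hull}}
\newcommand{\CI}{\widehat{\mathrm{CI}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}

\title{A Short Proof that Orthant Median Bias\\ Characterizes Valid Multivariate Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jain and Kuchibhotla bounded the miscoverage of the rectangular hull of $B$ independent estimators in terms of their orthant median bias. They showed that asymptotically valid confidence regions exist exactly when this bias can be made to vanish asymptotically. We give a short, self-contained proof of these results. It rests on the observation that an estimator with bias at most $\delta$ falls, with probability $1-2\delta$, in a uniformly random orthant around the target. Conditioning on the remaining estimators gives the smallest and largest possible miscoverage in every dimension. The original bounds follow, and the factor $2^{d-1}$ disappears from the coverage error.
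\end{abstract}

\section{Introduction}
A confidence region can be built from point estimates alone. The HulC of \citet{hulc} splits the data into batches, estimates a real parameter on each batch, and reports the range of the estimates. Its coverage is governed by the median bias of the estimator. \citet{regularity} proved a converse: a valid confidence interval can be turned into an asymptotically median unbiased estimator. For a parameter in $\mathbb{R}^d$, one may replace the range by the smallest axis-parallel box containing the estimates. The study of such boxes goes back at least to \citet{hoel}.

\citet{jk} developed the multivariate theory using \emph{orthant median bias}. Their main conclusion is that valid inference is possible precisely when some estimator has vanishing orthant median bias. Sufficiency comes from finite-sample miscoverage bounds (their Theorems 3.2, 3.4 and 3.5). These are proved by inclusion--exclusion over sets of coordinates, an optimization over a simplex for each term, and a Taylor expansion of the resulting sums. A coupling then handles estimators with mass on the boundaries of orthants. Necessity (their Theorem 4.1 and the discussion after it) uses a random vertex of a randomly enlarged box. It also requires a sequence of levels tending to zero and a monotonization argument, both taken from \citet{regularity}. We know of no other proof.

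We prove all of these statements with fewer steps. The key step is to write the law of the orthant containing the estimation error as a mixture of the uniform law and a remainder. The uniform part has independent coordinates. Once we condition on the estimators drawn from the remainder, the coverage probability is therefore a product. This replaces the inclusion--exclusion, the optimization and the Taylor expansion, and the bounds it gives are attained. For necessity, we use $\lfloor\sqrt n\rfloor$ batches at one fixed level, so the sequence of levels and the monotonization are not needed.

Several ingredients are borrowed. Turning a lower bound on a law into a mixture is the classical device of Doeblin, familiar from Markov chain splitting \citep{nummelin}. Resolving zero signs at random is the idea behind Lemma 3.6 of \citet{jk}. The random vertex is theirs as well, and it extends the random endpoint of \citet[Lemma 1]{regularity}. Both papers use unions of independent regions. No result of these works is assumed below.

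Section~\ref{sec:omb} recalls orthant median bias and puts it in the form we need. Section~\ref{sec:hull} states the miscoverage bounds, and Section~\ref{sec:inference} states the equivalence with valid inference. Section~\ref{sec:discussion} contains closing remarks. The proofs are collected in the supplement.

\section{Orthant median bias}\label{sec:omb}
Let $\widehat\theta$ be a possibly randomized estimator of $\theta_0\in\mathbb{R}^d$, whose coordinates may be infinite, and let $Z=\widehat\theta-\theta_0$. Following \citet{jk}, we call $Z$ \emph{MCH} if, almost surely, none of its coordinates is zero. For a law $\pi$ on $V_d=\{-1,1\}^d$, put
\[
b(\pi):=\frac12-2^{d-1}\min_{s\in V_d}\pi(s)\in[0,1/2].
\]
The vector $\sign(Z)$ takes values in $\{-1,0,1\}^d$. An \emph{elementary operation} on a law on this set transfers some mass from a vector $\eta\notin V_d$ to a vector $\eta'$ that agrees with $\eta$ wherever $\eta$ is non-zero. The orthant median bias is
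\[
\Omedbias(\widehat\theta;\theta_0):=\inf_\pi b(\pi),
\]
where $\pi$ ranges over the laws on $V_d$ that can be reached from the law of $\sign(Z)$ by finitely many elementary operations. This is the general definition of \citet[Section 3.2]{jk}, written in terms of signs. When $Z$ is MCH, the only such $\pi$ is the law of $\sign(Z)$.

Call a random vector $S\in V_d$ an \emph{orthant label} of $Z$ if $S_jZ_j\ge0$ for all $j$, almost surely. Thus $S$ names a closed orthant containing $Z$. A label may use additional randomness and may depend on $\theta_0$.

\begin{lemma}\label{lem:label}
Let $\delta\in[0,1/2]$. Then $\Omedbias(\widehat\theta;\theta_0)\le\delta$ if and only if $\widehat\theta-\theta_0$ has an orthant label $S$ satisfying
\begin{equation}\label{eq:minor}
\PP(S=s)\ge(1-2\delta)2^{-d}\quad\mbox{for all }s\in V_d.
\end{equation}
\end{lemma}
The proof, in Section~\ref{app:label}, only unpacks the definition. For MCH errors the lemma is immediate.

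\section{Miscoverage of the rectangular hull}\label{sec:hull}
\subsection{A fixed number of estimators}
The rectangular hull of $\widehat\theta^{(1)},\ldots,\widehat\theta^{(B)}$ is
\[
\RHull_B:=\Big\{x\in\mathbb{R}^d:\ \min_{1\le i\le B}\widehat\theta^{(i)}_j\le x_j\le\max_{1\le i\le B}\widehat\theta^{(i)}_j\mbox{ for all }j\Big\}.
\]
For $B\ge1$ and $\delta\in[0,1/2]$, we use the notation
\[
f(x):=1-(1-x)^d,\qquad t:=2^{1-B},\qquad K\sim\mathrm{Binomial}(B,2\delta),\qquad A:=2^{\max\{K,1\}-1}.
\]
Note that $A\ge1$ and $At\le1$. The following result is proved in Section~\ref{app:sharp}.

\begin{theorem}\label{thm:sharp}
Let $\widehat\theta^{(1)},\ldots,\widehat\theta^{(B)}$ be independent and identically distributed (i.i.d.), with $\Omedbias(\widehat\theta^{(1)};\theta_0)\le\delta$. Then
\[
\PP(\theta_0\notin\RHull_B)\le\EE[f(At)].
\]
If $\widehat\theta^{(1)}-\theta_0$ is MCH, then also
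\[
\PP(\theta_0\notin\RHull_B)\ge\EE[f(At)/A].
\]
For all $B$, $d$ and $\delta$, each bound is attained by an MCH law with orthant median bias at most $\delta$.
\end{theorem}

When $\delta=0$, both bounds equal $f(t)$. For MCH errors with zero bias, the miscoverage is therefore at most $\alpha\in(0,1)$ exactly when
\[
B\ge B_{\alpha,d}:=\big\lceil1-\log_2\big(1-(1-\alpha)^{1/d}\big)\big\rceil.
\]
Since $(1-t)^d\le1/(1+dt)$, this requires $dt\le\alpha/(1-\alpha)$. In particular, $B\ge\log_2(d/\alpha)$ is necessary when $\alpha\le1/2$.

Expanding the polynomial $f$ recovers Theorem 3.2 of \citet{jk}; see Section~\ref{app:LU}. To state it, write
\[
g_j(\delta):=(2^j-1)\left(\frac1{2^j}-\frac{\delta}{2^{j-1}}\right)^B+\left(\frac1{2^j}+\frac{(2^j-1)\delta}{2^{j-1}}\right)^B.
\]

\begin{corollary}\label{cor:LU}
In the MCH case of Theorem~\ref{thm:sharp}, the miscoverage lies between
\begin{align*}
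L(B,\delta;d)&:=\sum_{j\ \mathrm{odd}}\binom djg_j(0)-\sum_{j\ \mathrm{even}}\binom djg_j(\delta)\quad\mbox{and}\\
U(B,\delta;d)&:=\sum_{j\ \mathrm{odd}}\binom djg_j(\delta)-\sum_{j\ \mathrm{even}}\binom djg_j(0),
\end{align*}
where the sums run over $1\le j\le d$.
\end{corollary}

\paragraph{Example: Three estimators in the plane.} Take $d=2$, $B=3$ and $\delta=0.1$. Then $A$ equals $1,2,4$ with probabilities $0.896,0.096,0.008$. Theorem~\ref{thm:sharp} places the miscoverage in $[0.430,0.472]$, whereas $[L,U]=[0.412,0.4975]$. The two ends of the smaller interval are attained by the quadrant probabilities $(0.3,0.2,0.3,0.2)$ and $(0.4,0.2,0.2,0.2)$, listed counterclockwise.\hfill$\diamond$

\subsection{A randomized number of estimators}
Algorithm~\ref{alg:hull} is the procedure of \citet{jk}. Its first step is possible because $f(2^{1-B})$ decreases from $1$ to $0$, and is at most $\alpha$ for the first time at $B=B_{\alpha,d}\ge2$.

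\begin{algorithm}[ht]
\caption{Rectangular hull at level $\alpha\in(0,1)$}\label{alg:hull}
\DontPrintSemicolon
\KwIn{observations $X_1,\ldots,X_n$ with $n\ge B_{\alpha,d}$, and an estimation procedure.}
Independently of the data, draw $B^*\in\{B_{\alpha,d}-1,B_{\alpha,d}\}$ so that $\EE[f(2^{1-B^*})]=\alpha$.\;
Form $B^*$ disjoint batches of size $\lfloor n/B^*\rfloor$ and run the procedure independently on each.\;
\Return $\CI_\alpha:=\RHull_{B^*}$.\;
\end{algorithm}

\begin{theorem}\label{thm:validity}
Let the observations be i.i.d. Suppose that, given $B^*$, the batch estimators have orthant median bias at most $\delta\in[0,1/2]$. Then, with $N=B_{\alpha,d}$,
\[
\PP(\theta_0\notin\CI_\alpha)\le\min\left\{\alpha+N(N-1)\delta^2,\ \alpha\,\frac{(1+2\delta)^N+(1-2\delta)^N}{2}\right\}.
\]
If their errors are MCH, then also $\PP(\theta_0\notin\CI_\alpha)\ge\alpha-N(N-1)\delta^2$.
\end{theorem}

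The proof is in Section~\ref{app:validity}. Theorem~\ref{thm:validity} contains Theorems 3.4 and 3.5 of \citet{jk}, where the additive error is $2^{d-1}N(N-1)\delta^2$.\footnote{Their constant is derived from the bound $\partial_\delta^2U\le2^dB(B-1)$ in their Proposition 3.3. That bound needs a small correction: for $B=2$ and $d=3$, its two sides are $19$ and $16$. Theorem~\ref{thm:validity} shows that their theorems hold as stated.} Multiplicative bounds were known for $d=1$ \citep{hulc,paul}. The error is quadratic in $\delta$ because $A=1$ unless $K\ge2$. A single biased estimator among unbiased ones does no harm, since it only decides which signs the others must match for the hull to miss.

\section{Orthant median bias and valid inference}\label{sec:inference}
We turn to the converse. A confidence region is a random subset of $\mathbb{R}^d$. As usual, we take its coverage event and the endpoints of its coordinate projections to be measurable. The next result (proved in Section~\ref{app:necessity}) gives Theorem 4.1 of \citet{jk}, and it likewise places no condition on the data.

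\begin{theorem}\label{thm:necessity}
From any confidence region $C$ one can construct a randomized estimator $\widehat\theta$ such that
\[
\Omedbias(\widehat\theta;\theta_0)\le\tfrac12\,\PP(\theta_0\notin C).
\]
The coordinate $\widehat\theta_j$ is finite whenever the $j$-th projection of $C$ is bounded.
\end{theorem}

\citet{jk} call an estimator \emph{non-trivial} if, with positive probability, one of its coordinates is finite. They call a region \emph{non-trivial} if, with positive probability, one of its coordinate projections has finite Lebesgue measure. Below, such properties are required for every $n$ and $P$.

\begin{theorem}\label{thm:equivalence}
Let $X_1,\ldots,X_n$ be i.i.d.\ from $P\in\mathcal P$, and let $\theta:\mathcal P\to\mathbb{R}^d$. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item For some $\gamma\in(0,1)$, there are non-trivial regions $C_n$ with
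\[
\limsup_{n\to\infty}\,\sup_{P\in\mathcal P}\PP_P(\theta(P)\notin C_n)\le\gamma.
\]
\item There are non-trivial estimators $\widehat\theta_n$ with $\sup_{P\in\mathcal P}\Omedbias_P(\widehat\theta_n;\theta(P))\to0$.
\item Regions as in (a) exist for every $\gamma\in(0,1)$.
\end{enumerate}
For any fixed $J\subseteq\{1,\ldots,d\}$, the equivalence also holds if non-triviality is replaced by the requirement that, almost surely, the regions are bounded and the estimators are finite in each coordinate $j\in J$.
\end{theorem}

See Section~\ref{app:equivalence} for the proof. Taking $\mathcal P$ to be a single distribution gives the pointwise statement. We include the last assertion because non-triviality alone is a weak requirement. It is met by the region that equals $\{0\}$ with probability $1/n$ and $\mathbb{R}^d$ otherwise. The case $J=\{1,\ldots,d\}$ has no such degeneracy, and it matches bounded regions with $\mathbb{R}^d$-valued estimators.

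\section{Discussion}\label{sec:discussion}
Both directions of the equivalence come from \eqref{eq:minor}. An estimator with small bias lands in a uniformly random orthant most of the time, so a few copies of it surround the target. Conversely, a box containing the target has a vertex in each closed orthant, so a random vertex has small bias. \citet[Section 5]{jk} asked for sharp miscoverage bounds for the rectangular hull. Theorem~\ref{thm:sharp} provides them for i.i.d.\ estimators with a given bound on the orthant median bias.

The argument depends on the independent coordinates of the uniform law on $V_d$. It does not apply when only the coordinatewise medians are controlled, which is the setting of \citet{hoel}. Theorem~\ref{thm:equivalence} is also only an existence statement, and we make no claim about the widths of the regions or the rates of the estimators it produces.

\newpage
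\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{E.\arabic{equation}}
\renewcommand{\theHsection}{S.\arabic{section}}
\renewcommand{\theHequation}{E.\arabic{equation}}
\begin{center}
\Large\bf Supplement to ``A Short Proof that Orthant Median Bias Characterizes Valid Multivariate Inference''
\end{center}

\section{Proof of Lemma~\ref{lem:label}}\label{app:label}
The laws $\pi$ in the definition of the bias are exactly the laws of orthant labels. Indeed, an elementary operation can be carried out on a random sign vector by changing the value $\eta$ to $\eta'$ with a suitable probability. This never alters a non-zero coordinate, so a sequence of operations from $\sign(Z)$ that ends in $V_d$ produces a label. Conversely, the law of a label $S$ is reached by transferring the mass $w(\eta,s)=\PP(\sign(Z)=\eta,\,S=s)$ from $\eta$ to $s$, for each $\eta\notin V_d$ and $s\in V_d$ with $w(\eta,s)>0$.

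The possible arrays $w$ are the non-negative ones that have first marginal equal to the law of $\sign(Z)$ and vanish whenever some $\eta_js_j<0$. They form a compact set, so the infimum of $b$ is attained. Finally, $b(\pi)\le\delta$ is the same as \eqref{eq:minor}.\qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
Give the $B$ errors i.i.d.\ labels satisfying \eqref{eq:minor}, and write the labels as the rows of a $B\times d$ matrix. If the hull misses $\theta_0$, then in some coordinate the errors are all positive or all negative, so some column is constant. For MCH errors the converse holds almost surely. It therefore suffices to bound the probability $q$ that some column is constant.

By \eqref{eq:minor}, each row has law
\begin{equation}\label{eq:mixture}
(1-2\delta)\,\mathrm{Uniform}(V_d)+2\delta\rho
\end{equation}
for some law $\rho$ on $V_d$. Generate the matrix by tossing an independent coin for each row to select the component, so that $K\sim\mathrm{Binomial}(B,2\delta)$ rows are drawn from $\rho$. Reveal those rows, or the first row if $K=0$. Given the coins, the $k=\max\{K,1\}$ revealed rows are i.i.d., and the other entries are independent fair signs, independent of the revealed rows.

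Let $M$ be the number of columns that are constant on the revealed rows. Given the coins and these rows, each of the $M$ columns is constant in the whole matrix with probability $2^{k-B}=At$, independently of the others. Hence, with the convention $0^0=1$,
\begin{equation}\label{eq:identity}
q=\EE\big[1-(1-At)^M\big].
\end{equation}
The sequence $m\mapsto1-(1-At)^m$ starts at zero and is non-decreasing and concave. Since $0\le M\le d$,
\begin{equation}\label{eq:chord}
\frac Md\,f(At)\le1-(1-At)^M\le f(At).
\end{equation}
The right inequality gives the upper bound. For the lower bound, note that $k$ i.i.d.\ signs, each positive with probability $r$, all agree with probability $r^k+(1-r)^k\ge2^{1-k}$. Thus $\EE[M/d\mid K]\ge1/A$, and the left inequality gives $q\ge\EE[f(At)/A]$.

To attain the bounds, let the error itself have law \eqref{eq:mixture}, which is MCH and has bias at most $\delta$. If $\rho$ is a point mass, then $M=d$ and \eqref{eq:identity} equals the upper bound. If $\rho$ is uniform on the two vectors $\pm(1,\ldots,1)$, then $M\in\{0,d\}$ with $\PP(M=d\mid K)=1/A$, and \eqref{eq:identity} equals the lower bound.\qed

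\section{Proof of Corollary~\ref{cor:LU}}\label{app:LU}
Since $2^jA^j=2^{jK}+(2^j-1)\mathbf 1\{K=0\}$, the binomial generating function gives
\begin{equation}\label{eq:moments}
2^j\,\EE[A^j]=\big(1+2(2^j-1)\delta\big)^B+(2^j-1)(1-2\delta)^B.
\end{equation}
Multiplying by $2^{-jB}$ shows that $t^j\EE[A^j]=g_j(\delta)$, and in particular $t^j=g_j(0)$. After expanding $f$, both bounds of Theorem~\ref{thm:sharp} take the form $\sum_{j=1}^d(-1)^{j-1}\binom djc_j$, with $c_j=t^j\EE[A^j]$ or $c_j=t^j\EE[A^{j-1}]$. As $A\ge1$, in either case $g_j(0)\le c_j\le g_j(\delta)$. So both bounds lie between $L(B,\delta;d)$ and $U(B,\delta;d)$.\qed

\section{Proof of Theorem~\ref{thm:validity}}\label{app:validity}
Condition on $B^*=B$. On $[0,1]$ the function $f$ is increasing and concave, with $f(0)=0$ and $f\le1$. Therefore
\[
f(At)/A\le f(t)\le f(At),
\]
and the outer terms differ by at most $1-1/A$. Moreover, $1-1/A\le K(K-1)/4$: equality holds for $K\le2$, and the right side exceeds $1$ for $K\ge3$. Hence each bound of Theorem~\ref{thm:sharp} differs from $f(t)$ by at most
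\[
\EE[K(K-1)]/4=B(B-1)\delta^2\le N(N-1)\delta^2.
\]
Also $\EE[f(At)]\le f(t)\EE[A]$. By \eqref{eq:moments}, $\EE[A]=\{(1+2\delta)^B+(1-2\delta)^B\}/2=\sum_{i\ge0}\binom B{2i}(2\delta)^{2i}$, which is non-decreasing in $B$. Averaging over $B^*$ turns $f(t)$ into $\alpha$ and proves all three inequalities.\qed

\section{Proof of Theorem~\ref{thm:necessity}}\label{app:necessity}
Draw $R$ uniformly from $V_d$, independently of $C$. Set
\[
\widehat\theta_j:=\begin{cases}\sup\{x_j:x\in C\},&\mbox{if }R_j=1,\\ \inf\{x_j:x\in C\},&\mbox{if }R_j=-1,\end{cases}
\]
with $\widehat\theta:=0$ if $C$ is empty. The finiteness claim is clear. When $\theta_0\in C$, we have $R_j(\widehat\theta_j-\theta_{0,j})\ge0$ for every $j$. Put $S=R$ on this event. Off it, let $S$ be $\sign(\widehat\theta-\theta_0)$ with zeros replaced by ones. Then $S$ is an orthant label, and
\[
\PP(S=s)\ge\PP(R=s,\ \theta_0\in C)=2^{-d}\,\PP(\theta_0\in C)\quad\mbox{for all }s\in V_d.
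\]
Apply Lemma~\ref{lem:label} with $2\delta=\PP(\theta_0\notin C)$.\qed

\section{Proof of Theorem~\ref{thm:equivalence}}\label{app:equivalence}
The same constructions prove both versions, and (c)$\Rightarrow$(a) is immediate.

\paragraph{(a)$\Rightarrow$(b).} Let $m=\lfloor\sqrt n\rfloor$. Compute $C_m$ independently on $m$ disjoint batches of size $m$, and let $D_n$ be the union of these regions. With probability $1/n$, independently of everything else, replace $D_n$ by $\{0\}$; this step serves only to ensure non-triviality. For all large $n$,
\[
\sup_{P\in\mathcal P}\PP_P(\theta(P)\notin D_n)\le\left(\frac{1+\gamma}2\right)^m+\frac1n\longrightarrow0.
\]
Theorem~\ref{thm:necessity}, applied to $D_n$, gives estimators whose bias tends to zero uniformly over $\mathcal P$. They are finite with probability at least $1/n$, and hence non-trivial. If $C_m$ is almost surely bounded in coordinate $j$, then so is $D_n$, and the estimator is almost surely finite in that coordinate.

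\paragraph{(b)$\Rightarrow$(c).} Run Algorithm~\ref{alg:hull} with $\alpha=\gamma$, returning $\{0\}$ if $n<B_{\gamma,d}$. Both possible batch sizes tend to infinity, so Theorem~\ref{thm:validity} bounds the miscoverage by $\gamma+o(1)$, uniformly over $\mathcal P$. The hull is bounded in coordinate $j$ whenever all the batch estimators are finite there. Given $B^*$, these estimators are i.i.d. This event therefore has positive probability, or probability one, as soon as the corresponding event for a single estimator does.\qed

\end{document}
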